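# The Failure Probability of "Go With the Winners"

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A randomized search procedure can be pictured as a particle that walks down a tree and succeeds if it gets to the deepest level. The "go with the winners" scheme of Aldous and Vazirani [1] runs $B$ such particles together. After every move it restarts the particles stuck at leaves from the positions of the others. Their main theorem says that on a tree of depth $d$ and imbalance $\kappa$, the scheme fails with probability at most $1/4$ when $B$ is $\kappa$ times an unspecified polynomial in $d$. In this paper we show that the same scheme, on every tree and for every $B$, fails with probability

$$O\!\left(\frac{\kappa^2d^{5/2}}{B^2}\,\exp\!\big(4d(\kappa/B)^{2/3}\big)\right).$$

For $\kappa\ge300$, large $d$ and $B\le\kappa\exp(d^{1/3})$, we construct trees that attain this bound (capped at 1), apart from a logarithmic factor and the value of the constant in the exponent.

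The result can also be read as a count of particles, again for $\kappa\ge 300$ and large $d$. The polynomial of [1] can be replaced by $O((d/\log d)^{3/2})$, and this is optimal up to a constant factor. No procedure limited to $B$ moves per level does better, even if it knows the tree. To bring the failure probability down to $\delta$, where $\exp(-d^{1/3})\le\delta\le1/2$, the number of particles the scheme needs in the worst case is

$$\kappa\left(d^{3/2}+d^{5/4}/\sqrt\delta\right)$$

up to logarithmic factors. Thus, although $\kappa$ controls only second moments, the failure probability falls like $B^{-2}$, faster than the $B^{-1}$ that Chebyshev's inequality offers. Yet over a superpolynomial range of $B$ it does not fall exponentially.

The proof of the main theorem in [1] is a sketch, and uses an assumption on the survival rates at successive levels that we do not need. The explicit bound proved there, of order $\kappa d^4/B$ under a further mild condition, concerns a different algorithm that starts with $B(d-1)$ particles. Saha [8] showed that adding particles can lower the success probability of the original scheme.

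The closest later work treats such schemes as sequential Monte Carlo methods with multinomial resampling. If the normalized chances of future survival are bounded uniformly, rather than in mean square, then linearly many particles suffice [2, 4, 7]. Golowich et al. [5] use a mean-square condition involving only the last level, together with a one-step coverage condition. With the constants in those conditions fixed, they bound the sampling error by $O(d/\sqrt B)$, which calls for order $d^2$ particles. Their hypotheses and ours are not identical.

Our second moment calculation adapts two ideas from this literature. One is the expansion over coalescence times of Cérou, Del Moral and Guyader [4]. The other is to study the estimated survival probability along a fixed reference path [2, 6, 7]. To these we add an estimate of that expansion along a typical path, a lower-tail argument that squares the rate, and the hard trees.

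## 2 The chance of missing the deepest level

We use the model of [1]. The tree is finite and rooted, with depth $d\ge2$. Each non-leaf $v$ has positive probabilities $p(\cdot|v)$ on its children, and a *step* from $v$ is an independent sample from this distribution. Let $V_i$ be the set of vertices at depth $i$. For a lone particle stepping from the root until it hits a leaf, let $p(w)$ be the chance of visiting $w$ and $a(j)$ the chance of reaching depth $j$. For a particle started at $v$, write $p(w|v)$ and $a(j|v)$. For $v\in V_i$ and $i<j$ put

$$\eta_i(v)=\frac{p(v)}{a(i)},\qquad h_{i,j}(v)=\frac{a(i)\,a(j|v)}{a(j)},$$

and write $\eta_i(\phi)=\sum_v\eta_i(v)\phi(v)$. The *imbalance* of the tree is $\max_{0\le i<j\le d}\eta_i(h_{i,j}^2)$.

**Algorithm 1** ([1]). Place $B$ particles at the root, and carry out stages $i=0,\dots,d-1$.

> Let $S_i$ be the number of particles at non-leaves; call these the survivors. If $S_i=0$, stop and fail. Otherwise gather all $B$ particles into groups at the positions of the survivors, one group per survivor. Each group has size $\lfloor B/S_i\rfloor$, except that a uniformly random set of $B\bmod S_i$ groups get one more. Then every particle takes a step.

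Let $\Phi(B,\kappa,d)$ be the supremum of the failure probability over trees of depth $d$ and imbalance at most $\kappa$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $d_0$ is a sufficiently large absolute constant. Set

$$\theta=d\,(\kappa/B)^{2/3},\qquad\text{so that}\qquad \frac{\theta^3}{\sqrt d}=\frac{\kappa^2d^{5/2}}{B^2}.$$

**Theorem 1** *For all $B\ge1$, $\kappa\ge1$ and $d\ge2$,*
$$\Phi(B,\kappa,d)\le C\,\theta^3e^{4\theta}/\sqrt d .$$

**Theorem 2** *Let $\kappa\ge300$, $d\ge d_0$ and $B\le\kappa\exp(d^{1/3})$, and put $L=\ln(d+B/\kappa)$. Then*
$$\Phi(B,\kappa,d)\ge c\,L^{-7/2}\min\left\{1,\ \theta^3e^{c\theta}/\sqrt d\right\}.$$

For small $B$ the obstruction does not depend on the rule for moving particles. Say that a procedure has *width* $B$ if it steps only from the root and from vertices it has already found, and takes at most $B$ steps from each level. It may know the tree, and may visit the levels in any order. Algorithm 1 has width $B$.

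**Theorem 3** *For $\kappa\ge300$ and $d\ge d_0$ there is a tree of depth $d$ and imbalance at most $\kappa$ on which every procedure of width $B\le c\kappa(d/\ln d)^{3/2}$ reaches depth $d$ with probability at most $1/d$.*

**Corollary 4** *Let $\kappa\ge300$ and $d\ge d_0$, and let $B^*(\delta)$ be the least $B$ with $\Phi(B,\kappa,d)\le\delta$.*

*(a) If $d^{-1/4}\le\delta\le1/2$, then $B^*(\delta)=\Theta(\kappa(d/\ln d)^{3/2})$.*

*(b) If $\exp(-d^{1/3})\le\delta\le1/2$, then*
$$\frac{c}{\ln^{7/4}(d/\delta)}\ \le\ \frac{B^*(\delta)}{\kappa(d^{3/2}+d^{5/4}\delta^{-1/2})}\ \le\ C.$$

Indeed, if $\theta\le c\ln d$ with $c$ small, Theorem 1 gives $\Phi\le d^{-1/4}/4$ for all $\kappa$ and $d$. With Theorem 3 this gives (a). The upper bound in (b) is Theorem 1 with $\theta\le1$. For the lower bound suppose $\Phi\le\delta$. Theorem 3 gives $B>c\kappa(d/\ln d)^{3/2}$, so $\theta^3\le\sqrt d$. We may assume $B\le\kappa d^{3/2}\delta^{-1/2}$. Then Theorem 2 applies with $L=O(\ln(d/\delta))$ and gives $\delta\ge cL^{-7/2}\kappa^2d^{5/2}/B^2$.

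The proofs use weighted particle counts. Let $\mathcal F_t$ be the history up to the arrival of the particles at depth $t$. For a function $\phi$ on $V_t$ put

$$Z_t=\frac1{a(t)}\prod_{i<t}\frac{S_i}B,\qquad \gamma_t(\phi)=\frac{Z_t}B\sum_{\text{particles}}\phi(\text{position at depth }t).$$

Both are zero if depth $t$ is not reached. Write $\bar\gamma_t(\phi)=E(\gamma_t(\phi)|\mathcal F_{t-1})$. Note that $Z_t$ is $\mathcal F_{t-1}$-measurable and equals $\bar\gamma_t(1)$. For $\phi$ on $V_j$ and $t\le j$, define a function on $V_t$ by

$$\phi_t(v)=\frac{a(t)}{a(j)}\sum_{w\in V_j}p(w|v)\phi(w).$$

Then $(\phi_t)_s=\phi_s$ for $s\le t$, and $\phi\equiv1$ gives $\phi_t=h_{t,j}$. Finally, for $v\in V_j$ let $v_t$ be its ancestor at depth $t$, and define recursively

$$U(v)=1+\frac1B\sum_{t=1}^{j-1}U(v_t)\,h_{t,j}(v_t).$$

**Lemma 5** *Let $\phi,\psi\ge0$ be functions on $V_j$, $1\le j\le d$. Then $(\gamma_t(\phi_t))_{0\le t\le j}$ is a martingale starting at $\eta_j(\phi)$, and*

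$$\mathrm{cov}(\gamma_t(\phi_t),\gamma_t(\psi_t)\,|\,\mathcal F_{t-1})\le\frac{Z_t}B\,\bar\gamma_t(\phi_t\psi_t),\qquad 1\le t\le j,\tag{1}$$

$$\mathrm{cov}(\bar\gamma_j(\phi),\bar\gamma_j(\psi))\le\frac1B\sum_{t=1}^{j-1}\eta_t(U\phi_t\psi_t).\tag{2}$$

## 3 How the winners lose

This section is informal and ignores logarithms. It is not used in the proofs.

Write $b\approx B/\kappa$. Suppose each family of particles carries a random label $j$, one of about $d$ levels. Just before level $j$ the family does unusually well, and multiplies by $\sqrt d$ relative to the others. At level $j$ it meets a gate, where its survival rate is $d^{-3/2}$ times the usual one. Those who pass recover and draw new labels. The imbalance hardly notices, because at any one level only a fraction $1/d$ of the labels is involved. But the algorithm can spend only $B$ steps at a gate, so each label produces at most about $b/d^{3/2}$ new labels on average. When this is below 1, the labels die out.

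When $b\gg d^{3/2}$, the same trap can still be set for a small share $f\approx d^{3/2}/b$ of the tree, by making its gates narrower. The weight of this share is a martingale. It usually drops to zero, and so with chance about $f/z$ it first climbs to $z$. At $z\approx b/d$ it has drawn so many particles away from the rest of the tree that the rest can die out. Then it dies too. This happens with chance about $d^{5/2}/b^2$.

## 4 Proof of Lemma 5

Condition on $\mathcal F_{t-1}$ and suppose $S=S_{t-1}>0$; otherwise everything vanishes. The group sizes $K_1,\dots,K_S$ have mean $B/S$, and

$$\frac{Z_t}B\cdot\frac BS=\frac{Z_{t-1}}B\cdot\frac{a(t-1)}{a(t)}.$$

Hence $\bar\gamma_t(\phi_t)=\gamma_{t-1}(\phi_{t-1})$, which is the martingale property.

The group sizes are exchangeable with a fixed sum, so $EK_rK_s\le(B/S)^2$ for $r\ne s$. Also $\mathrm{var}\,K_r\le1/4\le B/S$, so $EK_r(K_r-1)\le(B/S)^2$. Expand $\gamma_t(\phi_t)\gamma_t(\psi_t)$ over ordered pairs of particles. Distinct particles step independently, so they contribute at most $\bar\gamma_t(\phi_t)\bar\gamma_t(\psi_t)$ to the conditional mean. The diagonal contributes $(Z_t/B)\bar\gamma_t(\phi_t\psi_t)$. This proves (1).

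Summing (1) over the martingale increments gives

$$\mathrm{cov}(\bar\gamma_j(\phi),\bar\gamma_j(\psi))\le\frac1B\sum_{t=1}^{j-1}E\big(Z_t\bar\gamma_t(\phi_t\psi_t)\big).\tag{3}$$

So (2) follows once we show that $E(Z_j\bar\gamma_j(1_v))\le\eta_j(v)U(v)$ for all $j\ge1$ and $v\in V_j$. From the definitions, for any $F$ on $V_t$,

$$\eta_t(F\psi_t)=\sum_{w\in V_j}\eta_j(w)\psi(w)F(w_t).\tag{4}$$

Apply (3) with $\phi=1$ and $\psi=1_v$. By induction on $j$ and (4),

$$E(Z_j\bar\gamma_j(1_v))\le\eta_j(v)+\frac1B\sum_{t=1}^{j-1}\eta_j(v)U(v_t)h_{t,j}(v_t)=\eta_j(v)U(v).\qquad\square$$

## 5 Proof of Theorem 1

Put

$$\epsilon=\kappa d/B,\qquad\sigma=\kappa d^{3/2}/B,\qquad\text{so that}\qquad\epsilon\sigma=\theta^3/\sqrt d.$$

For $v\in V_j$ let $Y(v)=\sum_{t=1}^{j-1}h_{t,j}(v_t)$. By (4), $\eta_j(Y)\le\kappa d$. We need two lemmas, proved at the end of the section. The first bounds $U$ along most paths.

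**Lemma 6** *For each real $n>0$ and each $1\le j\le d$ there is a function $x\ge0$ on $V_j$ such that $\eta_j(x)\le\kappa d\sqrt n/B$ and*
$$U-1-\frac YB\le e^{d/n}\,\frac YB\,(e^x-1).$$

The second bounds the failure probability by the truncated *square* of an accumulated variance.

**Lemma 7** *Let $\phi\ge0$ on $V_d$ satisfy $\eta_d(\phi)\ge1/2$. Put $g_t=\bar\gamma_t(\phi_t^2)/B$ and $\Lambda=\sum_{t=1}^{d-1}Z_tg_t$. Then Algorithm 1 fails with probability at most $C\,E\big(\min(1,\Lambda)^2\big)$.*

Given $n$, let $G_j=\{v\in V_j:x(v)\le d/n\}$. By Markov's inequality,

$$\eta_j(V_j\setminus G_j)\le\kappa n^{3/2}/B.\tag{5}$$

On $G_j$, Lemma 6 gives $U-1\le e^{2d/n}Y/B$. If $\phi$ is the indicator of a subset of $G_j$, then $\phi_t\le h_{t,j}$, and so (2) and (4) give

$$\mathrm{var}\,\bar\gamma_j(\phi)\le\frac1B\sum_{t=1}^{j-1}\eta_t(U\phi_t^2)\le\eta_j\big(\phi\,(U-1)\big)\le e^{2d/n}\epsilon.\tag{6}$$

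**The case $\sigma>1/4$.** Take $n=(B/(2\kappa))^{2/3}$, so that $\eta_d(G_d)\ge1/2$ and $2d/n\le4\theta$. Failure forces $\bar\gamma_d(1_{G_d})=0$. By (6) and Chebyshev's inequality, this has probability at most $4\epsilon e^{4\theta}\le16\epsilon\sigma e^{4\theta}$, as required.

**The case $\sigma\le1/4$.** Take $n=d$, and let $\phi$ be the indicator of

$$G=G_d\cap\{Y\le4\kappa d\}.$$

Then $\eta_d(\phi)\ge1/2$. By Lemma 7 it suffices to prove $E(\min(1,\Lambda)^2)\le C\epsilon\sigma$. All sums below run over levels $1,\dots,d-1$.

Split $Z_t=Z_t'+Z_t''$, where $Z'_t=\bar\gamma_t(1_{G_t})$. By (5) and (6),

$$EZ_t'\le1,\qquad\mathrm{var}\,Z_t'\le e^2\epsilon,\qquad EZ_t''\le\sigma.\tag{7}$$

Next consider $g_t$. Since $\phi_t\le h_{t,d}$, we have $\sum_tEg_t\le\epsilon$. Since $\phi_t^2\le h_{t,d}\,\phi_t$, we also have, pointwise on $V_s$,

$$\sum_{t>s}(\phi_t^2)_s\le(Y\phi)_s\le4\kappa d\,\phi_s .$$

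Therefore, by (2) and (6),

$$\sum_t\mathrm{var}\,g_t\le\frac1{B^3}\sum_s\eta_s\Big(U\sum_{t>s}\big[(\phi_t^2)_s\big]^2\Big)\le\frac{16\epsilon^2}B\sum_s\eta_s(U\phi_s^2)\le16e^2\epsilon^3.\tag{8}$$

We have no useful bound on the variance of $Z_t''$, but we can bound its covariance with $g_t$. Using (2), then (4), then the definition of $U$,

$$\begin{aligned}
\sum_t\mathrm{cov}(Z_t'',g_t)&\le\frac1{B^2}\sum_{s<t}\eta_s\big(U\,h_{s,t}\,(\phi_t^2)_s\big)\\
&\le\sum_{v\in G}\eta_d(v)\,\frac1{B^2}\sum_{s<t}U(v_s)h_{s,t}(v_s)h_{t,d}(v_t)\\
&=\sum_{v\in G}\eta_d(v)\Big(U(v)-1-\frac{Y(v)}B\Big).
\end{aligned}$$

On $G$ we have $x\le1$ and $Y/B\le4\epsilon$, so by Lemma 6 the last bracket is at most $20\epsilon\,x(v)$. As $\eta_d(x)\le\sigma$, adding the products of the means gives

$$E\sum_tZ_t''g_t\le21\epsilon\sigma.\tag{9}$$

Now write $\zeta_t=Z_t'-EZ_t'$ and $\xi_t=g_t-Eg_t$. Then $Z_t'g_t=Z_t'Eg_t+\xi_tEZ_t'+\zeta_t\xi_t$, so $\Lambda\le\Lambda_1+\Lambda_2$, where

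$$\Lambda_1=\sum_t\big(Z_t'Eg_t+|\xi_t|\big),\qquad\Lambda_2=\sum_t\big(|\zeta_t\xi_t|+Z_t''g_t\big).$$

Note that $\epsilon\le\sigma\le1/4$ and $d\epsilon^3=\epsilon\sigma^2$. By (7), (8), and the Minkowski and Cauchy–Schwarz inequalities,

$$(E\Lambda_1^2)^{1/2}\le\epsilon\sqrt{1+e^2\epsilon}+\sqrt{16e^2d\epsilon^3}\le C\sqrt{\epsilon\sigma}.$$

By (7), (8) and (9),

$$E\Lambda_2\le\sqrt{e^2d\epsilon\cdot16e^2\epsilon^3}+21\epsilon\sigma\le C\epsilon\sigma.$$

Finally $\min(1,\Lambda)^2\le2\Lambda_1^2+2\Lambda_2$. This proves Theorem 1. $\square$

**Proof of Lemma 6.** Draw $v$ from $\eta_j$. For $1\le s<t<j$ put

$$y_s=h_{s,j}(v_s)>0,\qquad r_{s,t}=e^{-(t-s)/n}\,\frac{h_{s,t}(v_s)}{\sqrt{y_s}},$$

and define $y_{j-1}$ in the same way. Let $\rho_s=\sum_{t>s}r_{s,t}^2$ and $\Gamma=\sum_s\rho_s$. By (4), $v_s$ has law $\eta_s(\cdot)h_{s,j}(\cdot)$, so $Er_{s,t}^2\le\kappa e^{-2(t-s)/n}$. Hence $E\Gamma\le\kappa dn$. Define $x=\sqrt{Y\Gamma}/B$. Cauchy–Schwarz gives $Ex\le\kappa d\sqrt n/B$.

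Unfolding the recursion for $U$,

$$U(v)-1-\frac YB=\sum_{m\ge2}B^{-m}\sum_{1\le t_1<\dots<t_m<j}y_{t_m}\prod_{i=1}^{m-1}h_{t_i,t_{i+1}}(v_{t_i}).$$

Since $t_m-t_1\le d$ and $y_{t_m}\le Y$, each term of the inner sum is at most

$$e^{d/n}\sqrt Y\ \prod_{i=1}^m\sqrt{y_{t_i}}\ \prod_{i=1}^{m-1}r_{t_i,t_{i+1}}.$$

Summing over increasing sequences,

$$\sum\prod_{i=1}^my_{t_i}\le\frac{Y^m}{m!},\qquad\sum\prod_{i=1}^{m-1}r^2_{t_i,t_{i+1}}\le\sum_{t_1<\dots<t_{m-1}}\prod_{i=1}^{m-1}\rho_{t_i}\le\frac{\Gamma^{m-1}}{(m-1)!}.$$

By Cauchy–Schwarz, the $m$th term of the expansion is at most $e^{d/n}(Y/B)\,x^{m-1}/(m-1)!$. Summing over $m\ge2$ proves the lemma. $\square$

**Proof of Lemma 7.** The argument is a one-sided version of the standard martingale moment inequality [3]. Let $M_t=\gamma_t(\phi_t)$, $X_t=M_{t-1}-M_t$ and $\lambda_t=Z_tg_t$. We first show that $M$ rarely makes a large downward jump.

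Condition on $\mathcal F_{t-1}$, with $S=S_{t-1}>0$, and fix $\alpha>0$. Let $q_r$ be the mean of $\exp(-\alpha Z_t\phi_t(w)/B)$ over a random child $w$ of survivor $r$. By Maclaurin's inequality, the product of the $q_r$ over a uniformly random $\ell$-set has mean at most $(S^{-1}\sum_rq_r)^\ell$. Using $q\le e^{q-1}$, and then $1-e^{-y}\ge y-y^2/2$ for $y\ge0$, we get

$$E(e^{-\alpha M_t}|\mathcal F_{t-1})=E\prod_rq_r^{K_r}\le\exp\Big(-\frac BS\sum_r(1-q_r)\Big)\le\exp\Big(-\alpha M_{t-1}+\frac{\alpha^2\lambda_t}2\Big).$$

So $P(X_t>y|\mathcal F_{t-1})\le e^{-y^2/(2\lambda_t)}$ for $y>0$. Integrating this, and using (1),

$$E((X_t)_+^4|\mathcal F_{t-1})\le8\lambda_t^2,\qquad E(X_t^2|\mathcal F_{t-1})\le\lambda_t.\tag{10}$$

Let $\tau$ be the largest $t\in\{0,\dots,d-1\}$ with $\lambda_1+\dots+\lambda_t\le1$. This is a stopping time, since $\lambda_t$ is $\mathcal F_{t-1}$-measurable. Put $\tilde\Lambda=\sum_{t\le\tau}\lambda_t\le\min(1,\Lambda)$, and consider the submartingale $D_t=(M_0-M_{t\wedge\tau})_+$. Taylor's theorem gives, for all real $y$ and $X$,

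$$(y+X)_+^4\le y_+^4+4y_+^3X+12y_+^2X^2+12X_+^4.$$

Sum this along the stopped martingale and use (10). With Cauchy–Schwarz and Doob's $L^4$ inequality,

$$ED_{d-1}^4\le12E\big(\tilde\Lambda\max_{t<d}D_t^2\big)+96E\tilde\Lambda^2\le22\big(ED_{d-1}^4\,E\tilde\Lambda^2\big)^{1/2}+96E\tilde\Lambda^2.$$

Thus $ED_{d-1}^4\le700\,E\tilde\Lambda^2$. If the algorithm fails then $M_{d-1}=0$, so either $\Lambda>1$ or $D_{d-1}=M_0\ge1/2$. Markov's inequality applied to each event finishes the proof. $\square$

## 6 Proofs of Theorems 2 and 3

Both theorems use the following family of trees. Put $R=\kappa/150\ge2$ and $b=B/R$.

There are two *branches*: a main branch with share $1-f$, and a rival branch with share $f$ (omitted if $f=0$). Each branch has a list of disjoint *blocks*. A block has parameters $(n,A,H)$, all powers of 2, and consists of $3n$ consecutive levels in $\{1,\dots,d-1\}$. We require

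$$n\ge16,\qquad 1\le A\le\sqrt n,\qquad(\text{share of the branch})\cdot H\le n,\qquad 0\le\log_2H\le n/2.\tag{11}$$

Each block has an independent *label* $J$, uniform on its middle $n$ levels. The *profile* of a branch is $W_t=1$ outside its blocks, and $W_t=\omega(t-J)$ inside a block, where

$$\omega(s)=\max(1,2^sA)\quad(s\le0),\qquad\omega(s)=\min(1,2^{s-1}/H)\quad(s\ge1).$$

So the profile doubles up to $A$, drops to $1/H$, and doubles back to 1. It equals 1 at both ends of each block, and $W_{t+1}\le2W_t$ always.

A non-leaf at depth $t\ge1$ records its branch and the labels drawn so far. The steps are as follows.

- A step from the root gives a non-leaf with probability $1/R$, its branch being chosen according to the shares.
- For $1\le t\le d-2$, a step from a non-leaf at depth $t$ gives a non-leaf of the same branch with probability $W_{t+1}/(RW_t)$.
- In both cases the remaining probability goes to a leaf. Each non-leaf at depth $d-1$ has one child.

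A step from depth $J$, the label of the vertex for the current block, *passes the gate* if it gives a non-leaf. This has probability $1/(RAH)$. Each label is drawn either on the step from the root or on passing the gate of the branch's previous block, and is inherited afterwards. In either case a vertex carries the labels needed to define its step.

**Lemma 8** *Every such tree has imbalance at most $\kappa$.*

A *relay* of length $k$ is a run of $k$ successive blocks of one branch, all with the same parameters and with $AH\ge4b$. Its first label is drawn at the root, and each later label at the previous gate.

**Lemma 9** *A procedure of width $B$ passes the last gate of a relay with probability at most $n4^{-k}$. For Algorithm 1, suppose that at some level $t\ge1$ before the relay the survivors in its branch carry at most $q$ values of its first label. Then the conditional probability given $\mathcal F_t$ is at most $q4^{-k}$.*

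These lemmas, and Lemma 10 below, are proved at the end of the section.

**Proof of Theorem 3.** Take $f=0$ and $k=\lceil\log_2d\rceil$. Let $n$ be the largest power of 4 with $3nk<d$, so $n\ge cd/\ln d$. Use $k$ blocks with parameters $(n,\sqrt n,n)$, and draw their labels as for a relay. They form a relay whenever $B\le Rn^{3/2}/4$. By Lemma 9, depth $d$ is then reached with probability at most $n4^{-k}\le1/d$. $\square$

**Proof of Theorem 2.** By Theorem 3 we may assume $B>c\kappa(d/\ln d)^{3/2}$. Then $b\ge d$ and $\ln b=\Theta(L)$. Choose parameters as follows.

- Let $k=\lceil2\log_2b\rceil$.
- Let $n$ be the largest power of 4 with $6nk\le d/2$ and $n^{3/2}\le b$. Then $n\ge cd/L$.
- Let $f$ be the power of $1/2$ with $4b\le n^{3/2}/f<8b$. Then $f\le1/4$.
- Let $n'$ be the least power of 4 with $(n')^{3/2}\ge4b$, and let $k'=\lfloor d/(7n')\rfloor$, which may be zero. Then $4^{k'}\ge e^{c\theta}/4$.

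Divide the first $6nk$ levels into $2k$ intervals of length $3n$. The odd intervals are rival blocks with parameters $(n,\sqrt n,n/f)$, and they form a relay. The even intervals are main blocks with parameters $(n,1,n)$, whose labels are drawn at the root. After these comes a relay of $k'$ main blocks with parameters $(n',\sqrt{n'},n')$. The blocks use at most $13d/14$ levels. Condition (11) holds because $\log_2(n/f)\le\log_2(8b)=O(d^{1/3})$, while $n\ge cd^{2/3}$.

Let $M_t$ and $N_t$ be the martingales of Lemma 5 for the indicators of the rival and main parts of $V_d$. Since $W_{d-1}=1$, we have $a(d)=R^{-(d-1)}$, $M_0=f$ and $N_0=1-f$. Also $a(d|v)=R^{-(d-1-t)}/W_t$ for a non-leaf $v$ at depth $t\ge1$. So a survivor at depth $t\ge1$ contributes $u_t/W_t$ to the martingale of its branch, where

$$u_t=\frac{R^t}B\prod_{i<t}\frac{S_i}B,\qquad\text{and hence}\qquad bu_{t+1}=u_tS_t.\tag{12}$$

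The branches are disjoint below the root, so (1) shows that $M_tN_t$ is a supermartingale.

**Lemma 10** *Let $\{s+1,\dots,s+3n\}$ be one of the first $2k$ blocks. Then $\mathrm{var}(M_{s+3n}|\mathcal F_s)$ is at most $CM_s(M_s+N_s)$ for a rival block, and at most $C(n/b)M_s(M_s+N_s)$ for a main block.*

We first show that the rival sometimes becomes heavy. Put

$$z=\max\left\{1,\ \frac{64\,b}{n4^{k'}}\right\}.$$

Let $s_1<\dots<s_k$ be the last levels of the rival blocks, and let $s_0=0$. Let $\tau$ be the first $s_r$ with $M_{s_r}\ge z$, or $\infty$ if there is none. By Lemma 9, $P(M_{s_k}>0)\le n4^{-k}\le nb^{-4}$. Optional stopping gives

$$E(M_\tau;\tau<\infty)\ge f-znb^{-4}\ge3f/4,\qquad E(M_\tau N_\tau;\tau<\infty)\le f.$$

So the event $\mathcal E=\{\tau<\infty,\ N_\tau\le4\}$ satisfies $E(M_\tau;\mathcal E)\ge f/2$. Apply Lemma 10 to the one or two blocks between $s_{r-1}$ and $s_r$, and use that $MN$ is a supermartingale. This gives

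$$E(M_{s_r}^2|\mathcal F_{s_{r-1}})\le CM_{s_{r-1}}(M_{s_{r-1}}+N_{s_{r-1}}),$$

and hence

$$E(M_\tau^2;\tau<\infty)\le\sum_{r=1}^kE(M_{s_r}^2;M_{s_{r-1}}<z)\le Ckzf.$$

By Cauchy–Schwarz,

$$P(\mathcal E)\ge\frac{cf}{kz}.\tag{13}$$

Next we show that a heavy rival often destroys the main branch. Condition on $\mathcal F_\tau$, on the event $\mathcal E$. The next block is a main block. By Lemma 10, the variance of $M$ across it is at most $C(n/b)M_\tau^2$, and $n/b\le n^{-1/2}$. By Kolmogorov's inequality, with probability at least $3/4$ we have $M_t\ge z/2$ throughout the block. The rival profile is 1 there, so (12) then gives

$$u_{t+1}\ge M_t/b\ge z/(2b).$$

Split $N=\sum_jN^{(j)}$ into martingales according to the label of this block. The number of particles passing the gate at level $j$ is $N^{(j)}_{j+1}/(nu_{j+1})$. The sum $\sum_jN^{(j)}_{j+1}$ has conditional mean $N_\tau\le4$, so it is at most 16 with probability at least $3/4$. Therefore, with probability at least $1/2$, the total number of passes in this block is at most

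$$\frac{32\,b}{nz}\le\frac{4^{k'}}2.$$

If $k'=0$ there are then no passes, and the main branch is lost. Otherwise every later main survivor sits below the vertex reached by one of these passes. So the main survivors carry at most $4^{k'}/2$ values of the first label of the final relay, and by Lemma 9 the main branch is lost with probability at least $1/2$.

The rival reaches depth $d$ with probability at most $nb^{-4}$, which is negligible compared with (13). So Algorithm 1 fails with probability at least

$$\frac14P(\mathcal E)-nb^{-4}\ \ge\ \frac{c\,n^{3/2}}{kbz}.$$

If $z>1$, this is at least $c\,n^{5/2}4^{k'}/(kb^2)\ge cL^{-7/2}\theta^3e^{c\theta}/\sqrt d$. If $z=1$, then $k'\ge1$, so $b\le d^{3/2}$ and the bound is at least $cL^{-5/2}$. This proves Theorem 2. $\square$

**Proof of Lemma 8.** Let $\bar W_t$ be the mean of $W_t$ over the branch and the labels. The step probabilities telescope, so $a(t+1)=R^{-t}\bar W_t$. Likewise, for a non-leaf $v$ at depth $i\ge1$,

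$$a(j|v)=R^{-(j-1-i)}\,E(W_{j-1}\mid\text{branch and labels of }v)/W_i.$$

By Jensen's inequality, for $1\le i<j\le d$,

$$\eta_i(h_{i,j}^2)\le R\,\frac{\bar W_{i-1}}{\bar W_{j-1}^2}\,E\big(W_{j-1}^2/W_i\big).$$

The case $i=0$ gives 1. Now fix a branch, with share $\beta$, and average over its labels only. Summing geometric series and using (11),

$$\tfrac12\le1-\frac{\log_2H}n\le EW_t\le1+\frac{2A}n\le2,$$

$$EW_t^2\le1+\frac{2A^2}n\le3,\qquad\beta\,E(1/W_t)\le\beta+\frac{2\beta H}n\le3.$$

The outer bounds hold trivially when $t$ is in no block. Let $i\le l$. If $i$ and $l$ are not in a common block, then $W_i$ and $W_l$ are independent. If they are, then either $i\le J$ and $W_i\ge1$, or $i>J$ and $W_l\le1$; so $W_l^2/W_i\le W_l^2+1/W_i$. Either way $\beta E(W_l^2/W_i)\le9$. Adding the two branches gives $\eta_i(h_{i,j}^2)\le R\cdot8\cdot18\le\kappa$. $\square$

**Proof of Lemma 9.** Let $\ell_r$ be the number of distinct values of the relay's $r$th label among the vertices found. For the conditional statement, count only vertices occupied at level $t$ or later. Each value $j$ allows at most $B$ attempts at its gate, since these are all steps from level $j$. Given the past, an attempt passes with probability $1/(RAH)\le1/(4B)$. So the expected number of passes in block $r$ is at most $E\ell_r/4$. A new value of the next label can arise only from a pass, so $E\ell_{r+1}\le E\ell_r/4$. Since $\ell_1\le n$, or $\ell_1\le q$ respectively, Markov's inequality applied to the last block gives the result. $\square$

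**Proof of Lemma 10.** Consider a rival block, so that $A=\sqrt n$, $H\ge n$, $nA\le b$ and $AH<8b$. Split $M=\sum_jM^{(j)}$ into martingales according to the label of the block. Put $e_{t,j}=A$ for $t\le j$ and $e_{t,j}=1$ for $t>j$, and let

$$T_t=N_t+\sum_je_{t,j}M_t^{(j)}.$$

For $s\le t\le s+3n$, a rival survivor with label $j$ has $W_t\le e_{t,j}$, and a main survivor has $W_t\le1$. So (12) gives $bu_{t+1}\le T_t$. This also holds at $t=0$, where $bu_1=1$.

Let $t$ be in the block. By (1), the increments at time $t$ of $N$ and of the different $M^{(j)}$ have nonpositive conditional covariances, and

$$\mathrm{var}(M_t^{(j)}|\mathcal F_{t-1})\le\frac{u_tM_{t-1}^{(j)}}{\omega(t-j)}\le\frac{T_{t-1}M_{t-1}^{(j)}}{b\,\omega(t-j)}.\tag{14}$$

Since $e_{t,j}$ is nonincreasing in $t$, it follows that

$$E(T_tM_t^{(j)}|\mathcal F_{t-1})\le T_{t-1}M_{t-1}^{(j)}\Big(1+\frac{e_{t,j}}{b\,\omega(t-j)}\Big).$$

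Over the block, $\sum_te_{t,j}/\omega(t-j)\le3nA+2H\le7b$. Hence $E(T_tM_t^{(j)}|\mathcal F_s)\le e^7T_sM_s^{(j)}$. Summing (14) over $t$ and $j$,

$$\mathrm{var}(M_{s+3n}|\mathcal F_s)\le e^7\,T_sM_s\,\frac{3n+2H}b.$$

Now $T_s\le A(M_s+N_s)$ and $A(3n+2H)\le40b$, which gives the first bound.

In a main block the rival profile is 1 and the main profile is at most 1. The same argument applies without splitting $M$, taking $T=M+N$ and replacing $e_{t,j}$ and $\omega$ by 1. It gives the bound $e^{3n/b}(3n/b)M_s(M_s+N_s)$. $\square$

## 7 Miscellaneous remarks

### 7.1 Independent populations

By Theorem 1, $r$ independent runs with $C\kappa(d/\ln d)^{3/2}$ particles each all fail with probability at most $d^{-r/4}$. So for fixed $\alpha>1/2$, failure probability $d^{-\alpha}$ can be had with $O(\kappa(d/\ln d)^{3/2})$ particles in total. For $\kappa\ge300$ and large $d$, Corollary 4 shows that a single population needs $\kappa d^{5/4+\alpha/2}$ particles, up to logarithms. At high confidence levels, then, it is polynomially better in the worst case to keep several populations apart.

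### 7.2 Other selection rules and state spaces

We used the group sizes only through their means, the two second moment bounds of Section 4, and the bound on $E\prod_rq_r^{K_r}$ in Section 5. These also hold for multinomial group sizes, so Theorems 1 and 2 apply to that rule too. Theorem 1 also covers layered directed graphs, since unfolding such a graph into its tree of paths changes neither the imbalance nor the behavior of the algorithm.

### 7.3 What is not determined

Theorems 1 and 2 differ by the factor $L^{7/2}$ and by the constant multiplying $\theta$. We have not closed either gap, and we have not optimized the constant 300. Some upper limit on $B$ is necessary in Theorem 2. Indeed $\eta_i(h_{i,i+1}^2)=a(i)/a(i+1)$, so $a(d)\ge\kappa^{-d}$. Each particle of Algorithm 1 moves like an independent lone particle until it first gets stuck. Hence $\Phi\le(1-\kappa^{-d})^B$, and the decay in $B$ is eventually exponential.

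## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *Proc. 35th Ann. Symp. on Foundations of Computer Science*, pages 492–501, 1994.

[2] C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24, 2018. arXiv:1312.6432.

[3] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

[4] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47:629–649, 2011.

[5] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[6] J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25, 2019. arXiv:1503.00966.

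[7] F. Lindsten, R. Douc, and E. Moulines. Uniform ergodicity of the particle Gibbs sampler. *Scandinavian Journal of Statistics*, 42, 2015. arXiv:1401.0683.

[8] C. Saha. Go with the winners: When more randomness lowers chance of success. Manuscript, Indian Institute of Technology Kanpur.
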